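# When a data-driven adjustment set beats the optimal one: a graphical criterion for linear Gaussian causal models

Claude

*Autonomous unpublished manuscript*

## Abstract

In finite samples, the adjustment set with the smallest mean squared error need not be the asymptotically optimal set $O$, and it need not be valid. It depends on unknown parameters, so it has to be chosen from the data, and this choice adds error of its own. We determine when the choice can pay off at every parameter value. We consider linear Gaussian models with pre-treatment covariates, and selection rules that ignore the origin of the outcome and the size of the treatment effect. A rule with strictly smaller mean squared error than $O$ in every model on the graph exists if and only if $O$ has at least four elements and the graph has at least five covariates. The result is exact in finite samples and allows confounding of any strength. In particular, variable selection can uniformly improve the least squares estimate of a single coefficient in a Gaussian regression if and only if there are at least five controls. The relative improvement must vanish when the sample is much larger than $|O|$, but it can be arbitrarily large when the two are close.

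## 1 Introduction

**Table 1.** Can an adjustment set chosen from the data have smaller mean squared error than $O$ at every parameter value? See Theorem 1.

| | every covariate is in $O$ | some covariate is not in $O$ |
|---|---|---|
| $O$ has at most three elements | no | no |
| $O$ has four elements | no | yes |
| $O$ has at least five elements | yes | yes |

A causal graph usually admits many valid adjustment sets. One of them, the optimal set $O$, has the smallest asymptotic variance whatever the parameters are (Henckel et al., 2022; Rotnitzky and Smucler, 2020). Kim et al. (2026) characterize when such a set exists in the presence of hidden variables.

Rutsch et al. (2025) showed that in finite samples a different set, often an invalid one, can have a much smaller mean squared error than $O$. They proposed to estimate the best set from the data and reported gains in simulations. Their work raises a basic question. The appeal of $O$ is that it can be recommended from the graph alone. Is there a way of choosing the adjustment set from the data that can be recommended over $O$ from the graph alone?

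Classical results suggest that there is none. Given the treatment and the covariates, least squares is admissible for a single coefficient. In fixed designs no variable selection procedure dominates another for prediction (Kempthorne, 1984), and consistent selection has unbounded scaled maximal risk (Leeb and Pötscher, 2008). The closest positive results average over the design. Building on Baranchik (1973), Brown (1990) showed that the least squares intercept is inadmissible when the covariates are random with known mean. Spiess (2017) obtained the corresponding result for a treatment effect when the treatment is independent of three or more controls. These results use shrinkage estimators, and they do not allow unknown confounding.

In this paper we answer the question for every graph with pre-treatment covariates, as summarized in Table 1. In the positive cases we construct a rule that selects one adjustment set, reports its ordinary least squares estimate, and is strictly better than $O$ in every model. When $|O|\ge5$, it suffices to omit one element of $O$ from time to time, even if all of them are confounders. In the negative cases, every rule that ever departs from $O$ is strictly worse in some model. We then study how large a uniform improvement can be.

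Averaging over the design is Brown's idea. We also use the integration by parts of Stein (1981) and the admissibility arguments of Blyth (1951) and Hodges and Lehmann (1951). The main difficulty here is that a selection rule cannot make small corrections at will. This is the source of the thresholds four and five.

## 2 Preliminaries

### 2.1 Linear Gaussian causal models

Let $\mathcal G$ be a directed acyclic graph on a treatment $A$, an outcome $Y$ and $d$ observed covariates. It contains the edge $A\to Y$, and no covariate is a descendant of $A$. A *model on $\mathcal G$* is a system

$$V_i=\mu_i+\sum_{V_j\in \mathrm{Pa}(V_i,\mathcal G)}\beta_{ij}V_j+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma_i^2),$$

with independent errors, arbitrary real intercepts and coefficients, and positive variances. We observe $n$ independent draws, and use the same letter for a variable and its data column.

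### 2.2 The optimal adjustment set

The treatment effect $\tau$ is the coefficient of the edge $A\to Y$. For a set of covariates $K$, let $\hat\tau_K$ be the coefficient of $A$ in the least squares regression of $Y$ on a constant, $A$ and $K$. It has finite mean squared error when $n\ge |K|+4$.

The optimal adjustment set is $O=\mathrm{Pa}(Y,\mathcal G)\setminus\{A\}$. Write

$$p=|O|,\qquad m=n-p-1,\qquad \sigma^2=\operatorname{var}(Y\mid A,O),\qquad \sigma_A^2=\operatorname{var}(A\mid O),$$

and let $\beta\in\mathbb R^p$ be the coefficients of $O$ in the equation of $Y$. Then $\mathrm{MSE}(\hat\tau_O)=\sigma^2/\{\sigma_A^2(m-2)\}$.

## 3 Improving on the optimal adjustment set

### 3.1 Selection rules

**Definition 1 (Selection rule).** A selection rule $\hat K$ is a set of covariates chosen as a measurable, possibly randomized, function of the data. It is *invariant* if it does not change when $Y$ is replaced by $Y+c_0+c_1A$, for any constants $c_0,c_1$.

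This replacement adds $c_1$ to $\tau$ and to every $\hat\tau_K$, so it changes none of the errors being compared. Any rule based on residual sums of squares from regressions that include $A$, or on differences $\hat\tau_K-\hat\tau_L$, is invariant. This covers the usual information criteria and Algorithm 1 of Rutsch et al. (2025).

**Definition 2 (Uniform improvement).** A rule $\hat K$ *improves uniformly on $O$* if $\mathrm{MSE}(\hat\tau_{\hat K})<\mathrm{MSE}(\hat\tau_O)$ in every model on $\mathcal G$.

The same observations are used for selection and estimation.

### 3.2 Graphical criterion

**Theorem 1 (Graphical criterion for uniform improvement).** *Let $n\ge\max(d+4,12)$. The following are equivalent.*

1. *Some invariant selection rule improves uniformly on $O$.*
2. *Some invariant selection rule that is not almost surely equal to $O$ satisfies $\mathrm{MSE}(\hat\tau_{\hat K})\le\mathrm{MSE}(\hat\tau_O)$ in every model on $\mathcal G$.*
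3. *$|O|\ge4$ and $d\ge5$.*

*The rule in 1 can be taken to be non-randomized.*

All proofs are in the appendices. The thresholds have the following heuristic explanation. For large $|\beta|$, a useful correction to $\hat\tau_O$ has size $1/|\beta|$, as in James–Stein estimation. A selection rule can make such a correction only when another adjustment set happens to give an estimate this close to $\hat\tau_O$. For a superset of $O$ the chance is of order $1/|\beta|$. For a subset, whose estimate differs from $\hat\tau_O$ on the scale $|\beta|$, it is of order $1/|\beta|^2$. The average correction is therefore of order $|\beta|^{-k}$, with $k=2$ for supersets and $k=3$ for subsets. A gain everywhere requires the field $\beta/|\beta|^{k+1}$ to have positive divergence in $\mathbb R^p$, which means $p\ge k+2$.

Applying Theorem 1 to a complete graph gives a statement about regression alone.

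**Corollary 1 (A single regression coefficient).** *Let $(Y,A,X_1,\dots,X_p)$ be Gaussian with unknown mean and unknown positive definite covariance, and let $n\ge\max(p+4,12)$. An invariant rule for choosing the controls can estimate the coefficient of $A$ in the full regression with uniformly smaller mean squared error than full least squares if and only if $p\ge5$.*

Hence every valid adjustment set with at least five elements can be improved uniformly, also in linear Gaussian models with mediators or hidden variables.

### 3.3 Two rules that improve uniformly

For $K\subseteq O$, let $L_K\subseteq\mathbb R^n$ be the span of the constant vector and the columns of $K$. We write $\ominus$ for an orthogonal complement, $\Pi_V$ for the projection on $V$, and $\langle x\rangle=(1+|x|^2)^{1/2}$. Let $r$ be the residual of $A$ on $L_O$ and let $R=|r|^2$. Let $S$ be the residual sum of squares of $Y$ on $L_O$ and $A$.

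Given a four-dimensional subspace $V$ of $L_O\ominus L_\emptyset$ and a constant $\delta\in(0,1]$, put

$$u=\frac{\Pi_VA}{\sqrt R},\qquad y=\frac{\Pi_V(Y-\hat\tau_OA)}{\sqrt S},\qquad N=\langle y\rangle,$$

$$h=\frac{u\cdot y}{|u|N},\qquad s=1-h^2,\qquad \eta=\delta^4\langle u\rangle^{-24},\qquad H=\frac{\eta h}{s+\eta}.$$

The statistic $H\in[-1,1]$ indicates the direction in which $\hat\tau_O$ should move. If $V=L_O\ominus L_{O\setminus J}$, it has the sign of $\hat\tau_{O\setminus J}-\hat\tau_O$. Both rules leave $O$ only when a neighbouring set gives almost the same estimate. They do so more often when the change agrees with $H$.

**Rule I (Adding a covariate).** Fix $J\subseteq O$ with $|J|=4$ and a covariate $X_0\notin O$. Take $V=L_O\ominus L_{O\setminus J}$. Let $\tilde X_0$ be the residual of $X_0$ on $L_O$ and $A$, and define $\kappa$ and $\zeta$ by

$$\kappa=\frac{|r\cdot X_0|}{|r|\,|\tilde X_0|},\qquad \hat\tau_{O\cup \{X_0\}}-\hat\tau_O=(S/R)^{1/2}\kappa\zeta .$$

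Let $f$ be the density on $[-1,1]$ proportional to $(1-t^2)^{(m-4)/2}$. Select $O\cup\{X_0\}$ with probability

$$\pi=1\{|\zeta|\le w\}\,\frac{f(1/2)}{f(\zeta)}\,\frac{1+\operatorname{sign}(\zeta)H}{2},\qquad w=\frac{\eta^4}{2(1+\kappa)N},$$

and select $O$ otherwise.

**Theorem 2 (Improvement by adding).** *If $p\ge4$, $d>p$ and $n\ge p+5$, there is a $\delta$, depending only on $m$, for which Rule I improves uniformly on $O$.*

**Rule II (Omitting a covariate).** Fix $J\subseteq O$ with $|J|=5$ and two covariates $X_1,X_2\in J$. Let $v_j$ be a unit vector spanning $L_O\ominus L_{O\setminus \{X_j\}}$. Draw $j\in\{1,2\}$ with equal probabilities, take $V=L_{O\setminus \{X_j\}}\ominus L_{O\setminus J}$, and put

$$x=\frac{v_j\cdot A}{\sqrt R},\qquad z=\frac{v_j\cdot(Y-\hat\tau_OA)}{\sqrt S}.$$

Select $O\setminus\{X_j\}$ with probability

$$\pi=\frac{1+x^2}{4}\Bigl(1-\frac{|x|}{w}\Bigr)_+\Bigl\{1+\operatorname{sign}(x)\frac{z}{\langle z\rangle}H\Bigr\},\qquad w=\frac{\eta^4}{N\langle z\rangle},$$

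and select $O$ otherwise.

**Theorem 3 (Improvement by omitting).** *If $p\ge5$ and $n\ge p+4$, there is a $\delta$, depending only on $m$ and the observed number $|v_1\cdot v_2|$, for which Rule II improves uniformly on $O$.*

Both improvements hold conditionally on the observations of $O$. The second candidate in Rule II covers the case in which the first has a much stronger effect on the treatment than the rest of $J$.

**Theorem 4 (No improvement in the remaining graphs).** *Let $p\le3$ or $p=d=4$, and let $n\ge\max(d+4,12)$. If an invariant rule satisfies $\mathrm{MSE}(\hat\tau_{\hat K})\le\mathrm{MSE}(\hat\tau_O)$ in every model on $\mathcal G$, then $\hat K=O$ almost surely.*

### 3.4 Size of the improvement

Rules I and II gain very little by themselves. Their gain is positive everywhere, however, and it decays only polynomially in $\beta$. It can therefore cancel the small losses of a more aggressive rule. Part (b) below uses this, and part (a) shows what cannot be achieved.

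**Theorem 5 (Size of the improvement).**

*(a) Let $n\ge p+4$. Any estimator $\tilde\tau$ with $\mathrm{MSE}(\tilde\tau)\le\mathrm{MSE}(\hat\tau_O)$ in every model on $\mathcal G$ satisfies, in every model,*

$$\frac{\mathrm{MSE}(\tilde\tau)}{\mathrm{MSE}(\hat\tau_O)}\ge1-5\Bigl(\frac{p+3}{n-p-3}\Bigr)^{1/4}.$$

*(b) For every $\gamma\in(0,1)$ and $m\ge3$ there is a $k_0$ with the following property. Suppose that $n=p+m+1$, and that $O$ contains a set $P$ of at least $k_0$ covariates that is d-separated from $A$ given $O\setminus P$. Then some invariant rule improves uniformly on $O$ and satisfies*

$$\mathrm{MSE}(\hat\tau_{\hat K})\le\gamma\,\mathrm{MSE}(\hat\tau_O)$$

*in every model with $\operatorname{var}(Y\mid A,O\setminus P)\le\sigma^2/\gamma$.*

## 4 Examples

The two graphs in the simulations of Rutsch et al. (2025, Figure 1) have $p=2$ and $d=4$. By Theorem 4, for $n\ge12$ any gain of their algorithm on these graphs comes with a strict loss at other parameter values. No invariant modification of the algorithm can remove all such losses and keep a gain.

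Their third graph (their Figure 2) has $p=4$ and $d=9$. Here Rule I improves uniformly on $O$ for every $n\ge9$. Any covariate outside $O$ can serve as $X_0$. This includes the instrument $I_1$, which belongs to no MSE-optimal set. A covariate that is harmful whenever it is included in advance can thus be useful to a rule that looks at the data.

Finally, suppose that every covariate is a parent of both $A$ and $Y$, so that $O$ is the only valid adjustment set. With four confounders, no invariant rule improves uniformly on adjusting for all of them. With five, Rule II does, however strong the confounders are.

## 5 Discussion

Whether data-driven adjustment can uniformly outperform $O$ is decided by two numbers that can be read off the graph. Rules I and II are existence results: we have not optimized their constants, and we do not propose them for routine use. Theorem 5 places substantial uniform gains in problems where the number of covariates is comparable to the sample size. It leaves open how large they can be when all covariates are confounders.

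Invariance is a restriction only in Theorem 4, and the thresholds may be lower without it. That theorem also does not cover $n<12$, and all our proofs use Gaussian errors.

## References

Baranchik, A. J. (1973). Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. *Ann. Statist.* 1, 312–321.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.* 18, 471–493.

Henckel, L., Perković, E. and Maathuis, M. H. (2022). Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *J. R. Statist. Soc. B* 84, 579–599.

Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 13–22.

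Kempthorne, P. J. (1984). Admissible variable-selection procedures when fitting regression models by least squares for prediction. *Biometrika* 71, 593–597.

Kim, J., Youn, Y. D., Yoo, S., Cho, S. and Lee, S. (2026). Uniformly optimal nonparametric adjustment: a complete graphical characterization. arXiv:2612.33308.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142, 201–211.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *J. Mach. Learn. Res.* 21(188), 1–86.

Rutsch, N., Magliacane, S. and van der Pas, S. L. (2025). Finite sample-optimal adjustment sets in linear Gaussian causal models. arXiv:2506.12869.

Spiess, J. (2017). Unbiased shrinkage estimation. arXiv:1708.06436.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

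## Appendix 1

### Canonical form

In this appendix, and in the proofs of Theorems 2, 3 and 5(b), we condition on the observations of $O$. The vector $A$ is then normal with mean in $L_O$ and covariance $\sigma_A^2I$. Our rules do not change when $A$ or $Y$ is multiplied by a positive constant, so we take $\sigma_A=\sigma=1$.

The *excess* of a rule is its conditional mean squared error minus that of $\hat\tau_O$. A rule improves uniformly if its excess is almost surely negative in every model. Positive constants $c$ and $C$ depend only on $m$ and may change from line to line.

**Lemma A1 (Canonical form).** *Let $V\subseteq L_O\ominus L_\emptyset$ be a fixed subspace. Put $U=\Pi_VA$, $u=U/\sqrt R$ and $B=\Pi_V(Y-\hat\tau_OA)$. Then*

$$U=a+\xi_A,\qquad B=b+\xi-Zu,\qquad \hat\tau_O-\tau=Z/\sqrt R,$$

*where $a=\Pi_VE(A\mid O)$ and $b=\Pi_V(O\beta)$. The variables $\xi_A,\xi\sim\mathcal N(0,I_V)$, $Z\sim\mathcal N(0,1)$, $R\sim\chi^2_m$ and $S\sim\chi^2_{m-1}$ are independent. If $V=L_O\ominus L_K$, then*

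$$\hat\tau_K-\hat\tau_O=\frac{U\cdot B}{R+|U|^2}.\tag{A1}$$

*Proof.* We have $\hat\tau_O=r\cdot Y/R$. Take $Z=r\cdot\epsilon_Y/|r|$ and $\xi=\Pi_V\epsilon_Y$. Given $A$, the variables $Z$, $\xi$ and $S$ come from orthogonal components of $\epsilon_Y$, and $U$ and $r$ are orthogonal components of $A$. For (A1), the residual of $A$ on $L_K$ is $r+U$, and $r\cdot(Y-\hat\tau_OA)=0$. ∎

A rule that switches with probability $\pi$ to the estimate $\hat\tau_O+(S/R)^{1/2}D$ has excess

$$E\bigl\{R^{-1}(2S^{1/2}ZD\pi+SD^2\pi)\bigr\}.\tag{A2}$$

Let $g$ be a bounded function of $y=B/\sqrt S$ and of variables independent of $Z$. Suppose that it is Lipschitz in $y$ and that $u\cdot\nabla_yg$ is bounded. Integration by parts in $Z$ gives

$$E(R^{-1}S^{1/2}Zg)=-E(R^{-1}u\cdot\nabla_yg).\tag{A3}$$

### Properties of the statistic $H$

Now let $\dim V=4$, and define

$$F=\frac{\eta^8H}{N^2},\qquad \Gamma_+=\frac{\eta^9|u|}{N^3},\qquad \Gamma_-=\frac{\delta\eta^9}{\langle u\rangle^{5}N^3s^{5/4}},\qquad \Gamma=\delta^{36}\langle a\rangle^{-218}\langle b\rangle^{-3}.$$

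Let $U'$ be the component of $U$ orthogonal to a fixed line in $V$ that contains $0$ and $b$. Let $\Xi=2+R+S+|Z|+|\xi|+|\xi_A|$. When further independent standard normal or $\chi^2_{m-1}$ variables are introduced, we add their absolute values to $\Xi$. Let $\mathcal T$ be the event

$$R,S\in[1,2],\qquad |Z|\le1,\qquad|\xi|\le1,\qquad|\xi_A|\le2,\qquad|U|\ge1 .$$

Its probability is at least $c$ for every $a$, because $|U|\ge1$ whenever $|\xi_A|\ge1$ and $a\cdot\xi_A\ge0$.

**Lemma A2 (Gain and loss terms).**

1. *$|u\cdot\nabla_yH|\le2|u|/N$.*
2. *$u\cdot\nabla_yF\ge\Gamma_+-4\Gamma_-$, and $\eta^{10}\langle u\rangle N^{-3}\le\Gamma_-$.*
3. *$\Gamma_+\ge c\Gamma$ on $\mathcal T$, and $\Gamma_-\le\delta\,\Gamma\,\Xi^C|U'|^{-5/2}$ everywhere.*
4. *For $0\le i<m/2$ and $k\ge0$, $E(R^{-i}\Xi^k|U'|^{-5/2})$ is bounded uniformly in $a$ and $b$.*

*Proof.* Let $\partial$ denote the derivative in $y$ in the direction $u/|u|$. Then $\partial N=h$, $\partial h=s/N$ and $\partial s=-2hs/N$. Therefore

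$$N\partial H=\frac{\eta s}{s+\eta}+\frac{2h^2\eta s}{(s+\eta)^2}\in[0,2],$$

which is part 1. Similarly,

$$\frac{N^3\partial F}{\eta^9}=\frac{s}{s+\eta}-\frac{2\eta h^2}{(s+\eta)^2}\ge1-\frac{4\eta}{(s+\eta)^2}\ge1-\frac{4\eta^{1/4}}{s^{5/4}} .$$

Part 2 follows because $\eta^{1/4}\langle u\rangle=\delta\langle u\rangle^{-5}$ and $s,\eta\le1$.

On $\mathcal T$, both $|u|$ and $\langle u\rangle$ are within constant factors of $\langle a\rangle$, and $N\le C\langle a\rangle\langle b\rangle$. Since $\eta^9=\delta^{36}\langle u\rangle^{-216}$, we get $\Gamma_+\ge c\Gamma$.

For the upper bound, let the subscript $\perp$ denote the component orthogonal to $U$. Then $N^2s=\langle y_\perp\rangle^2$ and $B_\perp=b_\perp+\xi_\perp$. The inequalities $\langle v+v'\rangle\le\langle v\rangle(1+|v'|)$ and $\langle tv\rangle\le(1+|t|)\langle v\rangle$ give

$$\langle a\rangle\le\Xi^2\langle u\rangle,\qquad |U|\le\Xi\langle a\rangle,\qquad\langle b\rangle\le\Xi^2\langle u\rangle N,\qquad\langle b_\perp\rangle\le\Xi^2\langle y_\perp\rangle .\tag{A4}$$

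Also $\langle b_\perp\rangle\ge\langle b\rangle|U'|/|U|$, since $|U'|/|U|$ is the sine of the angle between $U$ and the chosen line. Hence

$$N^{-3}s^{-5/4}=N^{-1/2}\langle y_\perp\rangle^{-5/2}\le\Xi^C\langle u\rangle^{1/2}\langle a\rangle^{5/2}\langle b\rangle^{-3}|U'|^{-5/2}.$$

Multiplying by $\delta^{37}\langle u\rangle^{-221}$ and using the first inequality in (A4) proves part 3.

Finally, $U'$ is a three-dimensional normal vector with identity covariance, so $E|U'|^{-11/4}$ is bounded uniformly in its mean. Part 4 follows from Hölder's inequality and the independence of $R$ from the other variables. ∎

## Appendix 2

### Proof of Theorem 2 (Improvement by adding)

Let $\tilde Y$ be the residual of $Y$ on $L_O$ and $A$. The omitted variable formula gives

$$\hat\tau_{O\cup\{X_0\}}-\hat\tau_O=-\frac{r\cdot X_0}{R}\,\frac{\tilde X_0\cdot\tilde Y}{|\tilde X_0|^2}.$$

Thus $\zeta$ is the cosine of the angle between $\tilde X_0$ and $\tilde Y$, up to a sign determined by $(A,X_0)$. Given $(A,X_0,Z,\xi,S)$, the direction of $\tilde Y$ is uniform in a space of dimension $m-1$. So $\zeta$ is independent of these variables and has density $f$. Since $m\ge4$, this density is non-increasing on $[0,1]$, and $\pi\in[0,1]$.

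Put $D=\kappa\zeta$ and $\mu=f(1/2)\kappa/\{8(1+\kappa)^2\}$. Integrating over $\zeta$ gives

$$\int D\pi f\,d\zeta=\frac{\kappa f(1/2)Hw^2}{2}=\mu F,\qquad \int D^2\pi f\,d\zeta=\frac{\kappa^2f(1/2)w^3}{3}\le\frac{\mu\eta^{12}}{N^3}.$$

By (A2), (A3) and part 2 of Lemma A2, the excess is at most

$$E\bigl[\mu R^{-1}\{-2\Gamma_++(8+S)\Gamma_-\}\bigr].\tag{A5}$$

Given $(O,A)$, the covariate $X_0$ follows a normal linear regression. Therefore $\kappa=|t_0\sqrt R+Z_0|/\sqrt{S_0}$ for a constant $t_0$, where $Z_0\sim\mathcal N(0,1)$ and $S_0\sim\chi^2_{m-1}$ are independent of each other and of the variables in Lemma A1. It follows that

$$\mu\le\frac{C}{1+\kappa}\le\frac{C\,\Xi^C}{\langle t_0\sqrt R\rangle}\le\frac{C\,\Xi^C(1+R^{-1/2})}{\langle t_0\rangle}.$$

Conversely, $\mu\ge c/\langle t_0\rangle$ on the part of $\mathcal T$ where $S_0\in[1,2]$, $|Z_0|\le2$ and $|t_0\sqrt R+Z_0|\ge1$. This event has probability at least $c$.

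Parts 3 and 4 of Lemma A2, with $i\le3/2<m/2$, now bound (A5) by $(-c+C\delta)\Gamma/\langle t_0\rangle$. For $\delta<c/C$ this is negative for all $a$, $b$ and $t_0$. ∎

### Proof of Theorem 3 (Improvement by omitting)

First fix $j$. Let $a$ and $b$ be as in Lemma A1 for the four-dimensional space $V$ of Rule II. Put

$$\alpha=v_j\cdot E(A\mid O),\qquad b_0=v_j\cdot O\beta,\qquad a_J=a+\alpha v_j,\qquad b_J=b+b_0v_j .$$

The vectors $a_J$ and $b_J$ are projections on $L_O\ominus L_{O\setminus J}$, so they do not depend on $j$. Let $\varphi$ be the standard normal density.

**Lemma A3 (One candidate for omission).** *For every $M\ge1$ there is $\delta_0=\delta_0(m,M)>0$ such that, for $\delta\le\delta_0$, the excess $\mathcal E_j$ of Rule II given $j$ satisfies*

$$\mathcal E_j\le-c\,\delta^{36}\varphi(\alpha)\langle a\rangle^{-218}\langle b_J\rangle^{-4}\qquad\text{if }|\alpha|\le M\langle a\rangle,\tag{A6}$$

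$$\mathcal E_j\le C\,\delta^{96}\varphi(\alpha)e^{\delta\alpha^2}\langle\alpha\rangle^8\langle b_J\rangle^{-4}\qquad\text{in all cases.}\tag{A7}$$

*Proof.* By (A1), the switch has $D=xz/(1+x^2)$. Thus

$$g:=D\pi=\frac{xz}{4}\Bigl(1-\frac{|x|}{w}\Bigr)_+\Bigl\{1+\operatorname{sign}(x)\frac{z}{\langle z\rangle}H\Bigr\}.$$

Applying (A2) and (A3) in the five-dimensional space $L_O\ominus L_{O\setminus J}$ gives

$$\mathcal E_j=E(R^{-1}\Phi),\qquad \Phi=-2u\cdot\nabla_yg-2x\,\partial_zg+SD^2\pi .$$

*Step 1: the integral over $x$.* The function $\Phi$ vanishes for $|x|>w$, and $w\le1$. For $|x|\le w$, direct differentiation and part 1 of Lemma A2 give

$$|u\cdot\nabla_yg|\le\frac{C|u||xz|}{N}\le\frac{C|u|\eta^4}{N^2},\qquad|x\,\partial_zg|+D^2\pi\le Cx^2\langle z\rangle^2\le\frac{C\eta^8}{N^2}.$$

Moreover,

$$\int g\,dx=\frac{z^2Hw^2}{12\langle z\rangle}=\frac{z^2}{12\langle z\rangle^3}F .$$

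Differentiating this identity in $y$ and using part 2 of Lemma A2, we obtain

$$\int\Phi\,dx\le-\frac{z^2}{6\langle z\rangle^3}\Gamma_++\frac{C\,\Xi}{\langle z\rangle}\Gamma_-,\qquad\int|\Phi|\,dx\le\frac{C\,\Xi\,\langle u\rangle\eta^8}{N^3\langle z\rangle}.\tag{A8}$$

*Step 2: the density of $x$.* Write $z=(b_0+\xi_0)/\sqrt S$. By Lemma A1, given $(U,R,S,Z,\xi)$, the pair $(x,\xi_0)$ has density

$$\sqrt R\,\varphi(\sqrt R\,x-\alpha)\,\varphi(\xi_0+Zx)=\sqrt R\,\varphi(\alpha)\varphi(\xi_0)e^{\vartheta(x)},$$

where $\vartheta(x)=(\alpha\sqrt R-Z\xi_0)x-(R+Z^2)x^2/2$. Therefore

$$\mathcal E_j=\varphi(\alpha)\,E\Bigl(R^{-1/2}\int\Phi\,e^{\vartheta}\,dx\Bigr),\tag{A9}$$

where from now on $\xi_0$ is an independent standard normal variable.

Put $T=|\alpha|\sqrt R+|Z\xi_0|+R+Z^2$ and $\Theta=w(|\alpha|\sqrt R+|Z\xi_0|)$. For $|x|\le w$ we have $|\vartheta|\le wT$ and $\vartheta\le\Theta$. If $w^{1/2}T\le1$, then $|e^\vartheta-1|\le2w^{1/2}\le2\eta^2$. Otherwise $|e^\vartheta-1|\le e^\Theta\le w^4T^8e^\Theta$. Combining these bounds with (A8) and part 2 of Lemma A2 gives

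$$\int\Phi\,e^\vartheta dx\le-\frac{z^2}{6\langle z\rangle^3}\Gamma_++\frac{C\,\Xi}{\langle z\rangle}\Gamma_-+C\,\Xi\,\langle u\rangle\eta^8w^4T^8e^\Theta .\tag{A10}$$

*Step 3: the first two terms.* We have $\langle b_0\rangle\le\Xi^2\langle z\rangle$. Also $z^2/\langle z\rangle^3\ge c/\langle b_0\rangle$ on the part of $\mathcal T$ where $|\xi_0|\le2$ and $|b_0+\xi_0|\ge1$, an event of probability at least $c$. By parts 3 and 4 of Lemma A2, the first two terms of (A10) contribute at most $(-c+C\delta)\varphi(\alpha)\Gamma/\langle b_0\rangle$ to (A9). For small $\delta$ this is at most

$$-c\,\delta^{36}\varphi(\alpha)\langle a\rangle^{-218}\langle b_J\rangle^{-4}.\tag{A11}$$

*Step 4: the last term.* By (A4), $\langle b_J\rangle\le\langle b\rangle\langle b_0\rangle\le\Xi^4\langle u\rangle N\langle z\rangle$, so $w\le\Xi^4\eta^4\langle u\rangle/\langle b_J\rangle$. We also have $T\le C\langle\alpha\rangle\Xi^2$ and

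$$\eta^{24}\langle u\rangle^5\le\delta^{96}\langle u\rangle^{-226}\le\delta^{96}\Xi^C\langle a\rangle^{-226}.$$

The last term of (A10) therefore contributes at most

$$C\delta^{96}\varphi(\alpha)\langle\alpha\rangle^8\langle a\rangle^{-226}\langle b_J\rangle^{-4}\,E(R^{-1/2}\Xi^Ce^\Theta).\tag{A12}$$

Let $Q=1+R+|\xi_A|^2+Z^2+\xi_0^2$, so that $E(R^{-1/2}\Xi^Ce^{Q/4})$ is a finite constant. Since $w\le\delta$, we always have $\Theta\le\delta\alpha^2+\delta Q$. This proves (A7).

If $|\alpha|\le M\langle a\rangle$, use $w\le\delta/\langle u\rangle$ and $\langle a\rangle\le\langle U\rangle+|\xi_A|\le2\langle u\rangle Q^{1/2}$ to get $\Theta\le3\delta MQ$. When $3\delta M\le1/4$, the bound (A12) is at most $CM^8\delta^{60}$ times the absolute value of (A11). This proves (A6) for small $\delta$. ∎

We now combine the two candidates. The vector $v_1$ is orthogonal to $X_2$ and $v_2$ is not, so $|v_1\cdot v_2|<1$. Let $M$ be the smallest integer with $|v_1\cdot v_2|\le1-2/M$, and put $\varrho=1-1/M$. Write $(\alpha_j,a_j)$ for the pair $(\alpha,a)$ that belongs to $j$.

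If $|\alpha_j|\le M\langle a_j\rangle$ for both $j$, both excesses are negative by (A6). Otherwise suppose, without loss of generality, that $|\alpha_1|>M\langle a_1\rangle$. Then

$$|\alpha_2|\le(1-2/M)|\alpha_1|+|a_1|\le\varrho|\alpha_1|,\qquad|a_2|\ge|a_J|-|\alpha_2|\ge|\alpha_1|/M,$$

and $\langle a_2\rangle\le\langle a_J\rangle\le2\langle\alpha_1\rangle$. So (A6) applies to $j=2$. Using (A7) for $j=1$,

$$\mathcal E_1+\mathcal E_2\le\frac{\delta^{36}\varphi(\varrho\alpha_1)}{\langle\alpha_1\rangle^{218}\langle b_J\rangle^{4}}\Bigl[-c+C\delta^{60}\langle\alpha_1\rangle^{226}\exp\Bigl\{-\Bigl(\frac{1-\varrho^2}{2}-\delta\Bigr)\alpha_1^2\Bigr\}\Bigr].$$

For $\delta\le(1-\varrho^2)/4$, the factor multiplying $\delta^{60}$ is bounded in $\alpha_1$ by a constant depending only on $m$ and $M$. Hence $(\mathcal E_1+\mathcal E_2)/2<0$ for a choice of $\delta$ that depends only on $m$ and $M$. ∎

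### Proof of Theorem 4 (No improvement in the remaining graphs)

In this proof expectations are unconditional, and constants may depend on $n$ and $d$. We use only the models in which $A$ and all covariates are independent standard normal variables and $Y=O\beta+\epsilon_Y$, with $\sigma=1$ and $\beta\in\mathbb R^p$. The *design* consists of the observations of $A$ and of all covariates.

Put $\Delta_K=\hat\tau_K-\hat\tau_O$ and $\Delta=\Delta_{\hat K}$. Let $\hat\beta$ be the estimate of $\beta$ in the regression of $Y$ on a constant, $A$ and $O$. Let $\Sigma$ be the Gram matrix of the centred columns $O_c$, let $\varsigma^2$ be its smallest eigenvalue, and let $U$ be the projection of $A$ on $L_O\ominus L_\emptyset$. Then

$$q:=\operatorname{cov}(\hat\beta,\hat\tau_O\mid\text{design})=-\Sigma^{-1}O_c^{\mathsf T}A/R,\qquad|q|\le\frac{|U|}{\varsigma R}.$$

Given $O$, the variables $U$ and $R$ are independent and $U$ is standard normal. Since $m\ge7$, we have $E(R^{-3})<\infty$. The diagonal entries of $\Sigma^{-1}$ are reciprocals of $\chi^2_{m+1}$ variables, so $E(\varsigma^{-4})<\infty$.

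Let $\Lambda(t)=t\log(e+1/t)$. This function is increasing.

**Lemma A4 (Nearby estimates are rare).** *Let $p\ge1$, $K\ne O$ and $\ell>0$. Then*

$$E\bigl(|q|^2\,1\{|\Delta_K|\le4\ell|q|\}\bigr)\le C\Lambda(\ell).$$

*If $K\subset O$ and $X_j\in O\setminus K$, the right side can be replaced by $C\Lambda(\ell/\langle\beta_j\rangle)$.*

*Proof.* A normal variable with second moment $M^2$ lies in $[-t,t]$ with probability at most $Ct/M$. If its standard deviation is at least its absolute mean, this follows from the bound on its density. Otherwise, either $t$ is at least half the absolute mean and the claim is trivial, or the density on $[-t,t]$ is at most $C/M$. Given the design, $\Delta_K$ is normal. We also use $\min(1,t't)\le(1+t')\min(1,t)$.

Suppose first that $K$ contains some $X_j\notin O$. Write $\Delta_K=\omega\cdot Y$, where $\omega$ depends on the design. Then $\omega\cdot X_j=-r\cdot X_j/R$, so $|\omega|\ge|\zeta|/\sqrt R$ with $\zeta=r\cdot X_j/(|r||X_j|)$. This cosine has a bounded density and is independent of $(A,O)$. The expectation in the lemma is therefore at most

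$$C\,E\{|q|^2(1+|q|\sqrt R)\}\;E\min(1,\ell/|\zeta|)\le C\Lambda(\ell).$$

Now let $K\subset O$ and $X_j\in O\setminus K$. Let $b$ be the projection of $O\beta$ on $L_O\ominus L_K$, so that $|b|\ge\varsigma|\beta_j|$. Let $\zeta$ be the coordinate of $U$ along $b$, or along any fixed unit vector of that space if $b=0$. By Lemma A1, the conditional second moment of $\Delta_K$ is at least $\zeta^2\langle b\rangle^2/(R+|U|^2)^2$. With $t=\ell/\langle\beta_j\rangle$, the expectation is at most

$$C\,E\bigl\{(1+\varsigma^{-4})(1+R^{-3})\langle U\rangle^5\min(1,t/|\zeta|)\bigr\}\le C\int\langle\zeta\rangle^5\min(1,t/|\zeta|)\varphi(\zeta)\,d\zeta\le C\Lambda(t).\qquad∎$$

The same lower bounds show that $\Delta_K\neq0$ almost surely for every $K\ne O$. This also holds when $p=0$.

By invariance, $\Delta$ is a function of the design, $\hat\beta$, the residual vector of the regression and any external randomization. Given the design, the last two are independent of $(\hat\tau_O,\hat\beta)$, and their law does not depend on $\beta$. Differentiating the normal density of $\hat\beta$ gives

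$$E_\beta\{(\hat\tau_O-\tau)\Delta\mid\text{design}\}=q\cdot\nabla_\beta E_\beta(\Delta\mid\text{design}).\tag{A13}$$

The hypothesis of the theorem says that $E_\beta\{\Delta^2+2(\hat\tau_O-\tau)\Delta\}\le0$ for all $\beta$. If $p=0$, the cross term vanishes and $E\Delta^2=0$. Assume now that $p\ge1$.

For $L\ge1$, let $\psi(t)=2-(\log\log t)/L$ on the interval $I_L$ where $L\le\log\log t\le2L$. Put $\psi=1$ to the left of $I_L$ and $\psi=0$ to its right. Let $\nu(\beta)=\psi(|\beta|)^3$, and let $\ell=|\nabla\log\nu|$ where $\nu>0$.

Multiply the hypothesis by $\nu$ and integrate over $\beta$. Using (A13), integrate by parts for each design. Fubini's theorem applies because $\nu$ is Lipschitz with compact support, and $q$, $\hat\tau_O$ and all $\Delta_K$ have locally bounded second moments. We obtain

$$\frac12\int\nu\,E_\beta\Delta^2\,d\beta\le\int\nu\,E_\beta\Bigl(2\ell|q||\Delta|-\frac{\Delta^2}{2}\Bigr)d\beta\le2\sum_{K\ne O}\int\nu\ell^2E_\beta\bigl(|q|^2\,1\{|\Delta_K|\le4\ell|q|\}\bigr)d\beta .\tag{A14}$$

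The second inequality holds because $2\ell|q||\Delta|-\Delta^2/2$ is at most $2\ell^2|q|^2$, and is positive only if $0<|\Delta|<4\ell|q|$.

Only $t=|\beta|\in I_L$ contributes to the right side. There $|\psi'(t)|=(Lt\log t)^{-1}$, $\nu\ell^3=27|\psi'|^3$ and $\ell\ge|\psi'|\ge t^{-2}$. By Lemma A4, each integrand is at most $C|\psi'|^3\log t$. If $p=d=4$, every $K$ is a subset of $O$, and the bound has an additional factor $1/\langle\beta_j\rangle$ for some $j$.

For $p\le3$, the sphere of radius $t$ has measure at most $Ct^2$. For $p=4$, the integral of $1/\langle\beta_j\rangle$ over that sphere is at most $Ct^2\log t$. In both cases the right side of (A14) is at most

$$C\int_{I_L}\frac{t^2\log^2t}{(Lt\log t)^3}\,dt=\frac{C}{L^3}\int_{I_L}\frac{dt}{t\log t}=\frac{C}{L^2}.$$

As $L\to\infty$, $\nu$ increases to $1$. Hence $E_\beta\Delta^2=0$ for almost every $\beta$.

In all cases there is therefore a model in which $\Delta=0$, and thus $\hat K=O$, almost surely. All models on $\mathcal G$ have mutually absolutely continuous laws, so the same holds in every model. ∎

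### Proof of Theorem 1 (Graphical criterion for uniform improvement)

Statement 1 implies statement 2, which implies statement 3 by Theorem 4. Under statement 3, either $p\ge5$ and Theorem 3 applies, or $p=4<d$ and Theorem 2 applies.

It remains to remove the randomization. Let $K^*$ be the largest set the rule can select, and regress $Y$ on a constant, $A$ and $K^*$. The candidate estimates and the selection probabilities are functions of the design, the fitted values and the residual sum of squares. Given these, the direction of the residual vector is uniform in a space of dimension $n-|K^*|-2\ge2$. Project this vector on a plane in that space, chosen measurably from the design. The angle of the projection is uniformly distributed and invariant, so it can supply all the random choices. ∎

### Proof of Theorem 5 (Size of the improvement)

*(a)* Fix a model. Put $v=\sigma^2/(n\sigma_A^2)$ and $\varepsilon=(p+3)/(n-p-3)$, so that $\mathrm{MSE}(\hat\tau_O)=v(1+\varepsilon)$. For $t\in\mathbb R$, add $t\sqrt v\,\{A-E(A\mid O)\}$ to the equation of $Y$. This gives a model on $\mathcal G$ with effect $\tau+t\sqrt v$ and the same value of $\mathrm{MSE}(\hat\tau_O)$. Let $\sqrt v\,\phi(t)$ be the bias of $\tilde\tau$ in that model.

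Given the design, the score for $t$ is $\mathcal N(0,W)$, where $nW\sim\chi_n^2$. The first and second derivatives of the likelihood, divided by the likelihood, thus have mean zero and variances $1$ and $2EW^2\le4$. The Cauchy–Schwarz inequality gives

$$\phi^2+(1+\phi')^2\le\mathrm{MSE}(\tilde\tau)/v\le1+\varepsilon,\qquad|\phi''|\le2(1+\varepsilon)^{1/2}.$$

In particular $2\phi'\le\varepsilon-\phi^2$ on $\mathbb R$. This forces $|\phi|\le\sqrt\varepsilon$, since otherwise $\phi$ would diverge in finite forward or backward time. Taylor's formula then gives $|\phi'|^2\le2\sup|\phi|\sup|\phi''|\le4(\varepsilon+\varepsilon^2)^{1/2}$. Therefore

$$\frac{\mathrm{MSE}(\tilde\tau)}{\mathrm{MSE}(\hat\tau_O)}\ge\frac{1-4(\varepsilon+\varepsilon^2)^{1/4}}{1+\varepsilon}.$$

This is at least $1-5\varepsilon^{1/4}$ when $\varepsilon\le5^{-4}$. For larger $\varepsilon$ there is nothing to prove.

*(b)* Let $k=|P|$ and $K=O\setminus P$, and apply Lemma A1 with $V=L_O\ominus L_K$. The d-separation gives $a=0$. Put $\lambda=|b|^2$. Let $\theta$ be the angle between $U$ and $b$, or between $U$ and any fixed direction if $b=0$.

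Consider the *test rule*, which selects $K$ if $|B_\perp|^2\le k^{3/2}S$ and selects $O$ otherwise. Here $B_\perp=b_\perp+\xi_\perp$ is the component of $B$ orthogonal to $U$. Let $I$ be the indicator that $K$ is selected. It depends only on $S$, $\xi_\perp$ and the direction of $U$. These are independent of $Z$, $R$, $|U|$ and the coordinate of $\xi$ along $U$. Since

$$\hat\tau_K-\tau=\frac{\sqrt R\,Z+U\cdot(b+\xi)}{R+|U|^2}$$

and $E|U|^{-2}=1/(k-2)$, the conditional mean squared error of the test rule is at most

$$\frac{\Pr(I=0)}{m-2}+\frac{E\{I(1+\lambda\cos^2\theta)\}}{k-2}.\tag{A15}$$

We claim that its excess is at most $\rho_k(1+\lambda)^{-2}$, where $\rho_k$ does not depend on $\lambda$ and tends to zero as $k\to\infty$. By (A15), the excess is at most

$$E\Bigl\{I\Bigl(\frac{1+\lambda\cos^2\theta}{k-2}-\frac1{m-2}\Bigr)\Bigr\}.$$

Let $k$ be large. If $\lambda\le k^{7/4}$, the inner bracket is at most $k$, and it is positive only if $\cos^2\theta\ge ck^{-3/4}$. By the usual bound for spherical caps, this event has probability at most $2\exp(-ck^{1/4})$. This proves the claim in this range.

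If $\lambda>k^{7/4}$, then $k^{3/2}<\lambda^{6/7}$. So $I=1$ requires at least one of

$$\sin^2\theta\le\lambda^{-1/20},\qquad S\ge\lambda^{1/20},\qquad|\xi|^2\ge\lambda^{9/10}.$$

Each of these events has probability at most $C\lambda^{-4}$. For the first, use $\Pr(\sin^2\theta\le t)\le t^{(k-1)/2}$. For the other two, use Markov's inequality for high moments and $k<\lambda^{4/7}$. The excess is then at most $C\lambda^{-3}$, which completes the proof of the claim.

Next take Rule II with $J\subseteq P$ and $j=1$. Here $\alpha=0$, $a=0$ and $|b_J|^2\le\lambda$. By (A6) with $M=1$ and $\delta=\delta_0(m,1)$, its excess is at most $-c(1+\lambda)^{-2}$, where $c$ depends only on $m$.

Use this rule with probability $\gamma/2$ and the test rule otherwise. The combined rule is invariant, and its excess is at most $(\rho_k-c\gamma/2)(1+\lambda)^{-2}$. For large $k$ it therefore improves uniformly on $O$.

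Finally, suppose that $\operatorname{var}(Y\mid A,K)\le\sigma^2/\gamma$. Averaging over the observations of $O$ gives $E\lambda\le(m+k)/\gamma$. Since $E\cos^2\theta=1/k$, the average of (A15) is at most

$$\frac{\Pr(S<k^{-1/4})+(E\lambda+k)k^{-5/4}}{m-2}+\frac{1+E\lambda/k}{k-2}.$$

This tends to zero uniformly over these models, so it is at most $\gamma/\{2(m-2)\}$ for large $k$. The combined rule then has mean squared error at most $\gamma/(m-2)=\gamma\,\mathrm{MSE}(\hat\tau_O)$. ∎
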